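# Batch Normalization Noise Can Erase What a Wide Network Learns

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise of mini-batch statistics in Batch Normalization (BN) is usually regarded as a regularizer that prevents overfitting. We prove that it can do the opposite. We study fully connected ReLU networks trained on the square loss, with a fixed batch size $M\ge4$, inputs of large dimension $N$, and polynomially many samples.

First, we take the neural tangent limit at any depth, with Gaussian or well-conditioned log-concave inputs. Long training fits every mini-batch and leaves a network that is asymptotically affine on fresh batches, whatever the polynomial sample size. Without normalization, the same network learns an odd Hermite teacher of degree $k$ from slightly more than $N^k$ noiseless Gaussian samples.

Second, in the same limit, we treat a linear teacher with Gaussian inputs and sample size proportional to $N$. The overlap after long training is that of ridge regression, times a factor that vanishes as $M$ grows.

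Third, the failure survives feature learning. For finite overparameterized networks with one hidden layer and a range of small weight decays, all near-global minimizers are asymptotically uncorrelated with a nonlinear Hermite teacher that is spread over many Gaussian directions.

## 1 Introduction

Batch Normalization (Ioffe & Szegedy, 2015) standardizes the pre-activation $h$ of each neuron by its mean and standard deviation over the current mini-batch:

$$y=g(\hat h),\qquad \hat h=\gamma\frac{h-\mu_{\mathcal B}}{\sigma_{\mathcal B}}+\beta. \tag{1}$$

These statistics are random, and their noise is widely believed to improve generalization. Luo et al. (2019) gave this belief a formula. They approximated BN by population normalization (PN), which uses the exact mean and variance, plus a penalty of order $\gamma^2/M$ called gamma decay. In a teacher-student model, their single BN neuron generalized like ridge regression. They left open how deep BN networks optimize and generalize.

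We study this question for the square loss in high dimension. A penalty of order $1/M$ is indeed present at every depth. However, it charges only the part of the network that is visible on new inputs, and memorized examples escape it. An overparameterized network can therefore lower its training loss by discarding what it has learned. We prove that it does so.

### 1.1 Overview of Results

Throughout, $g$ is ReLU, the networks are fully connected, $M\ge4$ is fixed, and the number of samples $P$ is polynomial in $N$. Test error is measured on fresh batches unless stated otherwise. Inputs are Gaussian or satisfy Assumption A below.

- First, Sec. 2 gives a form of gamma decay that holds for every depth and all weights. It also shows that a BN network with no interaction between the examples of a batch must be affine.

- Second, Sec. 3 shows that in the neural tangent limit, a BN network of any depth can fit arbitrary labels exactly on all mini-batches, at constant cost per example. Gradient flow and SGD find such a fit.

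- Third, Sec. 4 determines what survives. In the neural tangent limit, the whole nonlinear part of the teacher is lost once the number of epochs diverges, however slowly (Theorem 1). For Gaussian inputs, $P\propto N$ and large $M$, most of a linear teacher is lost too (Theorem 2). Finite one-hidden-layer networks with small weight decay lose a spread nonlinear teacher at their near-global minimizers (Theorem 3).

For one hidden layer and Gaussian inputs, Theorem 1 and a special case of Theorem 3 also cover inference with population statistics.

### 1.2 Related Work

**Neural Network Analysis.** Wide networks train as kernel machines (Jacot et al., 2018), and the kernels of BN networks were derived by Yang et al. (2019) and Yang (2020). For inner-product kernels in high dimension, interpolation is harmless, and slightly more than $N^k$ samples suffice to learn polynomials of degree $k$ (Ghorbani et al., 2021; Ghosh et al., 2022). Theorem 1 shows that mini-batch BN removes all of these learning stages beyond the linear one.

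**Normalization.** Lyu et al. (2022) and Cao et al. (2023) analyzed the implicit bias of BN with full-batch statistics, where the noise studied here is absent. Wu et al. (2023) showed that shuffling distorts the optimum of linear BN networks. Doan et al. (2026) observed that BN amplifies the memorization of outliers, and analyzed the gradient step on an outlier. Our results concern typical examples, hold with noiseless labels, and bound the test error.

**Regularization.** Teye et al. (2018), De & Smith (2020) and Balestriero & Baraniuk (2022) give Bayesian, empirical and geometric accounts of the benefits of batch noise. On the other side, augmentation can hurt linear interpolators (Raghunathan et al., 2020; Lin et al., 2024). The closest phenomenon we know occurs in diffusion models, where random-feature denoisers memorize when trained long on many noisy copies of each example (George et al., 2025; Bonnaire et al., 2025).

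Our proofs borrow three ideas. Proposition 1 combines Fisher information with a Poincaré inequality, as Johnson & Barron (2004) did. Theorem 2 uses the kernel linearization of El Karoui (2010). Theorem 3 builds a memorizing network from a Riesz product, at the weight scale that Bubeck et al. (2020) identified for ordinary networks.

## 2 A Probabilistic View of Batch Noise

A batch is a matrix $X\in\mathbb R^{M\times N}$ with rows $x_1,\dots,x_M$. Let $\Pi=I-\mathbf 1\mathbf 1^\top/M$. BN maps the pre-activations $h\in\mathbb R^M$ of a neuron to $\gamma z(h)+\beta$, where

$$z(h)=\sqrt M\,\Pi h/\|\Pi h\|,$$

and $z=0$ if $\Pi h=0$. We write $F(X)$ for the network's output on the first row. The first layer is linear and is followed by BN. Hence $F$ is *translation invariant*: adding one vector to all rows does not change it.

The training set is $(x^j,y^j)_{j\le P}$, with independent inputs. Let $\hat{\mathbb E}$ average over all tuples $B=(b_1,\dots,b_M)$ of distinct indices. The training loss, and the test error against a teacher $f^*$, are

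$$\hat\ell(F)=\hat{\mathbb E}\,(F(X_B)-y^{b_1})^2,\qquad \epsilon(F)=\mathbb E\,(F(X)-f^*(x_1))^2. \tag{2}$$

Thus $\hat\ell$ is the expected mini-batch loss, with no approximation of the noise.

**Assumption A.** The input has mean zero, $\mathbb E\|x\|^2=1$, and density $e^{-V}$ with $V\in C^2$ and $(N/\kappa)I\preceq\nabla^2V\preceq\kappa NI$. "Gaussian inputs" means $\mathcal N(0,I/N)$, for which $\kappa=1$.

### 2.1 A Regularization Form

Let $\bar F(x)=\mathbb E[F\mid x_1=x]$. For rows $a\neq b$, take independent copies $x_a',x_b'$ and put

$$\Delta_{ab}F=F(x_a,x_b)-F(x_a',x_b)-F(x_a,x_b')+F(x_a',x_b'),$$

with the other rows held fixed. Let $\mathrm{dist}(F,\mathrm{Aff})$ be the $L^2$ distance from $F$ to the affine functions of $X$.

**Proposition 1.** *Under Assumption A, every translation-invariant $F\in L^2$ satisfies*

$$\epsilon(F)\ \ge\ \mathbb E(\bar F-f^*)^2+\frac{\operatorname{Var}\bar F}{\kappa^2(M-1)}, \tag{3}$$

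$$\mathrm{dist}(F,\mathrm{Aff})^2\ \le\ \frac{\kappa^2M}{2}\sum_{a<b}\mathbb E(\Delta_{ab}F)^2. \tag{4}$$

The last term of (3) is gamma decay for a general network. It depends on the variance under the input distribution, which a spike at a training point does not affect.

Eqn. (4) is the source of the failure. A label depends on one row only, so its second differences vanish. A nonlinear network that fits every batch must therefore cancel its second differences separately at each training input. We will show that this costs more than memorizing the labels.

## 3 Optimization with Batch Noise

**Wide Networks.** Take $L$ hidden blocks of the form (1) and a linear readout, in the neural tangent parameterization. The weights start standard Gaussian, with $\gamma=1$ and $\beta=0$, and all parameters are trained. Put

$$\phi(h)=g(z(h)),\qquad \chi(h)=\mathbb 1[\Pi h>0],\qquad J(h)=\partial\phi/\partial h.$$

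For two batches, let $\Sigma^0=\Theta^0=XX'^\top$ and

$$\Sigma^l=\mathbb E\,\phi(h)\phi(h')^\top,\qquad \Theta^l=2\Sigma^l+\mathbb E\,\chi(h)\chi(h')^\top+\mathbb E\,J(h)\Theta^{l-1}J(h')^\top. \tag{5}$$

Here $(h,h')$ is centered Gaussian with covariance given by $\Sigma^{l-1}$. The term $2\Sigma^l$ comes from the outgoing weights and $\gamma$, and the next term comes from $\beta$.

The tangent kernel is $K(X,X')=\Theta^L_{11}$. Its reproducing kernel Hilbert space is $\mathcal H$, with norm $\|\cdot\|$. As usual, we take the kernel flow as the definition of the infinitely wide network, and start its output at zero:

$$\dot F_t=-\hat{\mathbb E}\,(F_t(X_B)-y^{b_1})K(X_B,\cdot),\qquad F_0=0. \tag{6}$$

The network *without normalization* is the case $M=1$, $\Pi=1$, $z(h)=h$.

The numbers $M,L,\kappa$, a degree $k$, and exponents $D,\delta>0$ are fixed. Constants $C,c>0$ depend only on them, and $N$ is large. "With high probability" means with probability at least $1-e^{-N^c}$.

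**Proposition 2.** *Let Assumption A hold and $P\le N^D$. With high probability, for every $y\in\mathbb R^P$ some $F^\circ\in\mathcal H$ has $\hat\ell(F^\circ)=0$ and $\|F^\circ\|^2\le C\|y\|^2$. Consequently, for all $t\in(0,\infty]$,*

$$\hat\ell(F_t)\le C\|y\|^2/t,\qquad \|F_t\|^2\le C\|y\|^2.$$

*For $T$ steps of mini-batch SGD in $\mathcal H$ with a small constant step $\eta$, a uniformly chosen iterate obeys the same bounds in expectation, with $t=\eta T$.*

So $t/P$ counts epochs, up to a constant.

## 4 Generalization Analysis

### 4.1 Nonlinear Teachers

**Theorem 1.** *Let $M\ge4$, $L\ge1$, $N^{1/D}\le P\le N^D$, and let Assumption A hold. With high probability, for all labels and all $t\in(0,\infty]$,*

$$\mathrm{dist}(F_t,\mathrm{Aff})^2\le C\Big(\frac Pt+N^{-c}\Big)\frac{\|y\|^2}{P}. \tag{7}$$

*The same holds in expectation for the SGD iterate of Proposition 2.*

*Suppose also that $L=1$ and the inputs are Gaussian. If the trained network is evaluated with population statistics, then for each fixed $k\ge2$ the squared norm of its degree-$k$ Hermite component obeys the bound (7).*

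If $\|y\|^2=O(P)$ and $t/P\to\infty$, it follows that

$$\sqrt{\epsilon(F_t)}\ge\mathrm{dist}(f^*,\mathrm{Aff})-o(1).$$

No polynomial amount of data lets the network beat linear regression. The next result shows that the cause is BN combined with long training. Let $H_k$ be the orthonormal Hermite polynomial.

**Proposition 3.** *Let the inputs be Gaussian and $y=f^*(x)=H_k(w^{*\top}x)$, with $k\ge3$ odd and $\|w^*\|^2=N$. Let $N^{k+2\delta}\le P\le N^D$. At any depth, the following hold in probability.*

| Network | Training time | Test error |
|---|---|---|
| without normalization | $N^{k+\delta}\le t\le\infty$ | $o(1)$ |
| BN | $N^{k+\delta}\le t\le PN^{-\delta}$ | at most $3k/M+o(1)$ |
| BN | $t/P\to\infty$ | at least $1-o(1)$ |

The zero predictor has error $1$. For $M\gg k$, the BN network first learns the teacher and then loses all of it.

### 4.2 The Linear Teacher

We now take the teacher and the scaling of Luo et al. (2019). The inputs are Gaussian, $P/N\to\alpha\in(0,\infty)$, and $y=w^{*\top}x+s$. Here $\|w^*\|^2=N$, and the noise $s$ is independent and centered, with fixed finite variance. Let $\mu_\alpha$ be the Marchenko–Pastur limit of the spectrum of $\sum_jx^jx^{j\top}$.

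**Theorem 2.** *Fix $M\ge4$, $L\ge1$ and $\tau>0$. As $N\to\infty$, the expected overlap $\mathbb E[F_{\tau P}(X)\,w^{*\top}x_1]$ converges to the number $m(\tau)$ given in (16). Moreover,*

$$\lim_{\tau\to\infty}m(\tau)=b_M\int\frac{\lambda}{\lambda+\zeta}\,d\mu_\alpha(\lambda), \tag{8}$$

*where $b_M$ and $\zeta>0$ depend only on $M$ and $L$. For each $L$, we have $b_M\to0$ as $M\to\infty$.*

The integral is the overlap of ridge regression with penalty $\zeta$, which is the behavior that gamma decay predicts. The factor $b_M$ is missing from that prediction. By Cauchy–Schwarz, the expected test error is at least $(1-m(\tau))^2-o(1)$. With limits taken in the order $N$, $\tau$, $M$, this bound tends to $1$ for every $\alpha$.

### 4.3 Finite Networks with Weight Decay

We next leave the kernel limit. Consider the width-$n$ network and objective

$$F(X)=\sum_{i=1}^na_i\,g(\gamma_iz_1(Xw_i)+\beta_i),\qquad \hat\ell(F)+\zeta\sum_{i=1}^n(a_i^2+\gamma_i^2+\beta_i^2). \tag{9}$$

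All parameters are optimized, and the $\beta_i$ may instead be frozen at zero. Decay on $w_i$ would not change the infimum, by scale invariance. A *near-minimizer* is a network whose objective is at most twice the infimum.

**Theorem 3.** *Let $M\ge4$, let the inputs be Gaussian, and let $N^{1+\delta}\le P\le N^D$. Let $f^*$ lie in the Hermite space of degree $k\ge2$, with $\mathbb Ef^{*2}=1$ and $\mathbb E(v^\top\nabla f^*)^2\le N^{1-\delta}$ for all unit vectors $v$. The labels may carry independent centered Gaussian noise of fixed variance. Suppose that*

$$\zeta=\omega\sqrt{N/P},\qquad \frac1N+\frac{P}{nN}\le\omega\to0.$$

*Then, in probability and uniformly over near-minimizers, $\hat\ell(F)\to0$ and $\mathbb E[F(X)f^*(x_1)]\to0$. Hence $\epsilon(F)\ge1-o(1)$.*

*If $k=2$ and the $\beta_i$ are frozen, this lower bound also holds for inference with population statistics.*

The condition on $n$ asks only that the number of parameters $nN$ exceed $P$ by a growing factor. PN does not share the failure.

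**Proposition 4.** *Let $N$ be even and $f^*(x)=\sqrt{N/2}\sum_i(-1)^ix_i^2$, where $x_i$ here denotes a coordinate. Take Gaussian inputs, noiseless labels, $N^4\le P\le N^D$, $n\ge P$ and $\zeta=P^{-1/2}$. Then Theorem 3 applies. If BN is replaced by PN in (9), the test error of all near-minimizers tends to zero in probability.*

## 5 Conclusions

In the settings above, batch noise penalizes the part of a network that generalizes and spares the part that memorizes. BN then creates a need for early stopping or other regularization where the network without it has none.

The proofs use the square loss, a fixed batch size and a fully connected first layer. They do not cover classification losses, convolutions, or inference with population statistics beyond one hidden layer. Theorem 3 describes near-minimizers, and does not show that gradient descent reaches them.

## Appendices

### A Notations

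Let $\mathbf d=\Pi e_1$. Its entries are $\mathbf d_1=1-1/M$ and $\mathbf d_a=-1/M$ for $a\ge2$.

The Hermite coefficients of $g$ and of the step function are $g_k$ and $g'_k$. We have $g_k=0$ for odd $k\ge3$, and $g_k'=0$ exactly for even $k\ge2$.

A finite set of points is *regular* if its Gram matrix is entrywise within $N^{-1/3}$ of the identity. Under Assumption A, centered $1$-Lipschitz functions of $x$ are sub-Gaussian with variance proxy $C/N$. So polynomially many independent inputs are regular with high probability.

With $\sigma=\|\Pi h\|/\sqrt M$, the Jacobian is

$$J=\sigma^{-1}\operatorname{diag}(\chi)\,(\Pi-zz^\top/M).$$

Since $M\ge4$, it lies in $L^{5/2}$ whenever $\Pi h$ is a nondegenerate Gaussian on $\mathbf 1^\perp$.

### B Proof of Results

#### B.1 Proof of Proposition 1

Let $s=\sum_{a\ge2}\nabla V(x_a)$. Then $\mathbb Es=0$ and $\mathbb Ess^\top=(M-1)\mathbb E\nabla^2V\preceq(M-1)\kappa NI$.

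For a smooth, compactly supported vector field $\psi$, the function

$$\big[\operatorname{div}\psi(x_1)-\psi(x_1)^\top(\nabla V(x_1)+s)\big]\prod_ae^{-V(x_a)}$$

is a divergence along the common translations of the rows. It therefore integrates to zero against $F$. This says that $\bar F$ has the weak gradient

$$\nabla\bar F(x_1)=-\mathbb E[Fs\mid x_1]. \tag{10}$$

Cauchy–Schwarz gives $\|\mathbb E[Gs\mid x_1]\|^2\le(M-1)\kappa N\operatorname{Var}(G\mid x_1)$ for every $G$. The Poincaré inequality $\operatorname{Var}f\le(\kappa/N)\mathbb E\|\nabla f\|^2$ then gives

$$\operatorname{Var}\bar F\le\kappa^2(M-1)\,\mathbb E\operatorname{Var}(F\mid x_1).$$

Since $\epsilon(F)=\mathbb E(\bar F-f^*)^2+\mathbb E\operatorname{Var}(F\mid x_1)$, this proves (3).

Let $F=\sum_SF^S$ be the Hoeffding decomposition over sets of rows. In (10), the terms $F^{\{a\}}$ contribute a constant vector $v$, and the only other contributions come from the $F^{\{1,a\}}$. The same two inequalities give

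$$\operatorname{Var}(\bar F-v^\top x)\le\kappa^2(M-1)\sum_{a\ge2}\mathbb E(F^{\{1,a\}})^2.$$

Apply this to every row and sum. We get $\mathrm{dist}(F,\mathrm{Aff})^2\le2\kappa^2M\sum_{|S|\ge2}\mathbb E(F^S)^2$. Finally, $\mathbb E(\Delta_{ab}F)^2=4\sum_{S\ni a,b}\mathbb E(F^S)^2$, which proves (4). ∎

#### B.2 The Kernel

**Lemma 1.** *Under Assumption A, the following hold.*

1. *$K(X,X)\le C$ on regular batches, and $\mathbb EK(X,X)^2\le C$.*

2. *If the distinct rows of $X$ and $X'$ form a regular set, then $K(X,X')$ is within $N^{-c}$ of a value that depends only on which rows of $X$ equal which rows of $X'$.*

3. *There are unit vectors $u(X)$ in a Hilbert space, a linear isometry $\iota$ from $\mathbb R^N$ into it, and a constant $\lambda_0>0$, such that for regular $X$,*
$$\langle\iota v,u(X)\rangle=\lambda_0\,\mathbf d^\top Xv+O(N^{-c}\|Xv\|). \tag{11}$$
*For odd $i$ and any tensor $T$, the function $\langle T,u(X)^{\otimes i}\rangle$ lies in $\mathcal H$ and has squared norm at most $Ci^{3/2}\|T\|^2$.*

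*Parts 1 and 3 also hold without normalization.*

*Proof.* (1) Let $\varrho_l$ be the condition number of $\Sigma^l(X,X)$ compressed to $\mathbf 1^\perp$. The odd part of $\phi$ is $z/2$, so $\Sigma^l\succeq\frac14\mathbb Ezz^\top$.

Write $\Pi h$ as a linear image of a standard Gaussian vector, and bound $\|\Pi h\|^2$ using the top eigenvalue. This gives $\mathbb Ezz^\top\succeq\Pi/\varrho_{l-1}$. Also $\Sigma^l\preceq MI$ for $l\ge1$.

Hence $\varrho_l\le C\varrho_0$, and $\mathbb E\|J\|^2\le C\varrho_0$ in all layers after the first. In the first layer, $\mathbb E\|J\|^2\,\|\Pi\Theta^0\Pi\|\le C\varrho_0$. So (5) gives $K(X,X)\le C\varrho_0^L$.

The input density is at most $\kappa^N$ times a Gaussian density with covariance $\kappa I/N$. A row therefore lies within distance $\varepsilon$ of the span of the other rows with probability at most $(C\varepsilon)^{N/2}$. It follows that every fixed moment of $\varrho_0$ is bounded.

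(2) We compare $\Sigma^l$ and $\Theta^l$, by induction, with their values for exactly orthonormal points having the same coincidences. For such points, symmetry gives $\Pi\Sigma^l(X,X)\Pi=s_l\Pi$ with $s_l>0$.

Suppose that the two covariances of $(h,h')$ differ by at most $\eta^7$. The Gaussian vectors can then be coupled within mean-square distance $C\eta^7$. Outside an event of probability $C\eta$, they differ by at most $\eta^3$, and every coordinate of $\Pi h$ and $\Pi h'$ exceeds $2\eta$ in absolute value.

In that case $\chi$ is unchanged, while $\phi$ and $J$ change by $O(\eta)$. The $L^{5/2}$ bound controls the exceptional event. So $\phi$, $\chi$ and $J$ change by $O(\eta^{1/10})$ in $L^2$, which completes the induction.

(3) Put $\mathcal F_0=\mathbb R^N$ and $u_a^0=x_a$. Let $W_l$ be an isonormal Gaussian process on $\mathcal F_{l-1}$, and let $\mathcal F_l$ be the $L^2$ space that it generates. Put $h^l_a=W_l(u^{l-1}_a)$ and $u^l_a=\phi_a(h^l)$. The inner products of the $u^l_a$ are the entries of $\Sigma^l$.

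Let $u(X)$ be the normalization of $\sum_a\mathbf d_au_a^{L-1}$, and let $\iota_l=W_l\cdots W_1$ and $\iota=\iota_{L-1}$. Gaussian integration by parts gives

$$\big(\langle\iota_lv,u^l_a\rangle\big)_a=\mathbb E[J(h^l)]\,\big(\langle\iota_{l-1}v,u_a^{l-1}\rangle\big)_a.$$

For orthonormal rows, $\mathbb EJ$ is a multiple of $\Pi$, by symmetry and $J\mathbf 1=0$. The multiple is positive because $\operatorname{tr}J>0$ almost surely. For regular rows, the coupling above changes $\mathbb EJ$ by $O(N^{-c})$. This proves (11).

The $\beta$ term of the last layer in (5) is

$$\tfrac14+\tfrac1{2\pi}\arcsin\langle u(X),u(X')\rangle,$$

and the other terms are positive semidefinite kernels. The odd Taylor coefficients of $\arcsin$ are at least $ci^{-3/2}$. This gives the norm bound.

Without normalization, $K(x,x)\le C(1+\|x\|^2)$, $\mathbb EJ=1/2$ and $\|u^l\|^2=2^{-l}\|x\|^2$. The same conclusions follow. ∎

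#### B.3 Proof of Proposition 2

Assume that the training inputs are regular. By (11), $\langle\iota x^j,u(X_B)\rangle$ is within $CN^{-c}$ of

- $\lambda_0\mathbf d_1$, if $j=b_1$;
- $\lambda_0\mathbf d_2$, if $j$ is another member of $B$;
- $0$, otherwise.

The five numbers $0,\pm\lambda_0\mathbf d_1,\pm\lambda_0\mathbf d_2$ are distinct. So for any fixed $r$ there is an odd polynomial $q$ such that $q-1$ vanishes to order $r$ at $\lambda_0\mathbf d_1$, and $q$ vanishes to order $r$ at $\lambda_0\mathbf d_2$ and at $0$. Put

$$F^{(1)}(X)=\sum_jy^j\,q\big(\langle\iota x^j,u(X)\rangle\big).$$

Its error on every training batch is at most $C_r\sqrt P\,\|y\|N^{-cr}$, where $c$ does not depend on $r$.

Every monomial of $q$ has degree $i\ge r$. The matrix with entries $(x^{j\top}x^{j'})^i$ has norm at most $C_r+PN^{-r/3}$. By Lemma 1, $\|F^{(1)}\|^2\le C_r\|y\|^2$ when $r$ is large.

It remains to remove the error. The error and $u(X_B)$ depend only on $b_1$ and on the set of indices in $B$. There are at most $P^M$ such classes.

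For two different classes, testing against a suitable $\iota x^j$ shows that $\|u-u'\|\ge c$. Testing against $\iota x^{b_1}$ shows that $\|u+u'\|\ge c$. Thus $|\langle u,u'\rangle|\le1-c'$ for a constant $c'>0$.

For some odd $i=O(\log N)$, the Gram matrix of the vectors $u^{\otimes i}$ is therefore at least $I/2$. The error can then be interpolated with squared norm at most $C_r i^{3/2}P^{M+1}N^{-2cr}\|y\|^2$. This is below $\|y\|^2$ for large $r$, and we obtain $F^\circ$. The construction also works without normalization, where the middle case is absent.

For any $G\in\mathcal H$, convexity gives $\frac{d}{dt}\|F_t-G\|^2\le\hat\ell(G)-\hat\ell(F_t)$. Since $\hat\ell(F_t)$ is nonincreasing,

$$\|F_t-G\|^2+t\,\hat\ell(F_t)\le\|G\|^2+t\,\hat\ell(G). \tag{12}$$

Take $G=F^\circ$. The flow stays in a finite-dimensional space and converges, so $t=\infty$ is included.

Finally, let $\eta\le1/\max_BK(X_B,X_B)$. An SGD step lowers $\|F-F^\circ\|^2$ by at least $\eta$ times the loss on the current batch. Summing over the steps proves the last claim. ∎

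#### B.4 Proof of Theorem 1

The main step is that second differences generalize from the training set faster than function values do.

**Lemma 2.** *With high probability, for all $F\in\mathcal H$, all labels and all $a<b$,*

$$\mathbb E(\Delta_{ab}F)^2\le C\hat\ell(F)+N^{-c}\|F\|^2/P.$$

*Proof.* We use the intrinsic Bernstein inequality (Tropp, 2015, Thm. 7.7.1). Let $Y_j$ be independent, centered and self-adjoint, with $Y_j\preceq UI$ and $\sum\mathbb EY_j^2\preceq W$. For $s\ge\|W\|^{1/2}+U/3$,

$$\Pr\Big(\lambda_{\max}\big(\textstyle\sum Y_j\big)\ge s\Big)\le\frac{4\operatorname{tr}W}{\|W\|}\exp\Big(-\frac{s^2/2}{\|W\|+Us/3}\Big).$$

It extends to operators on $\mathcal H$ by finite-dimensional projection.

Let $S_1,\dots,S_p$ be i.i.d. positive operators with mean $T$, trace at most $C$, and norm at most $\rho=N^{-c}$. Put $\lambda=\sqrt\rho/p$, and apply the inequality to

$$Y_j=(T+\lambda)^{-1/2}(T-S_j)(T+\lambda)^{-1/2}.$$

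We may take $U=\rho/\lambda$, $\|W\|=pU$, $\operatorname{tr}W/\|W\|\le1+C/\lambda$ and $s=p/2$. For $p\le N^D$ we obtain, with high probability,

$$\frac1p\sum_jS_j\succeq\frac12T-\lambda I. \tag{13}$$

A second difference involves a tuple $\mathbf x$ of $m=M+2$ points. These are two candidates for row $a$, two for row $b$, and the other rows. Let $\Psi(\mathbf x)\in\mathcal H$ represent $F\mapsto\Delta_{ab}F(\mathbf x)$ when $\mathbf x$ is regular, and put $\Psi=0$ otherwise. Then $\|\Psi\|\le C$.

Suppose that $\mathbf x$ and $\mathbf x'$ share only one point and have a regular union. One of the two candidate pairs of $\mathbf x$ avoids the shared point. Exchanging its members flips the sign of each term in $\langle\Psi(\mathbf x),\Psi(\mathbf x')\rangle$, and changes no coincidence between rows. By Lemma 1(2), this inner product is $O(N^{-c})$.

Take $m$ disjoint blocks of $p=\lfloor P/m\rfloor$ training points. Let $T_i$ be the mean of $\Psi\otimes\Psi$ when each of the first $i$ points is uniform on its own block and the remaining points are fresh.

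Condition on the first $i-1$ blocks. Let $S(x)$ be the same mean with the $i$-th point fixed at $x$. Then $T_{i-1}=\mathbb ES(x)$, and $T_i$ is the average of $S(x)$ over block $i$. For tuples $\mathbf x,\mathbf x'$ drawn independently given $x$,

$$\|S(x)\|_{\rm HS}^2=\mathbb E\langle\Psi(\mathbf x),\Psi(\mathbf x')\rangle^2\le CN^{-c}+Cm/p+C\,r(x).$$

Here $m/p$ bounds the probability of a second shared point, and $r(x)$ is the conditional probability of an irregular union.

The mean of $r(x)$ over $x$ and the earlier blocks is at most $e^{-N^c}$. By Markov's inequality, with high probability $\|S(x)\|\le N^{-c}$ outside a set of $x$ of measure $P^{-2}$. Replace $S$ by zero on that set and apply (13). This gives

$$T_i\succeq\tfrac12T_{i-1}-(N^{-c}/P)I.$$

Iterating over the $m$ blocks, $T_0\preceq CT_m+(CN^{-c}/P)I$.

The labels have zero second difference. So on training tuples, $\Delta_{ab}F$ is a signed sum of four residuals. Each residual is averaged over a constant fraction of all batches, which gives $\langle F,T_mF\rangle\le C\hat\ell(F)$.

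By Lemma 1(1) and Cauchy–Schwarz, irregular tuples contribute at most $e^{-N^c}\|F\|^2$ to $\mathbb E(\Delta_{ab}F)^2$. The rest equals $\langle F,T_0F\rangle$. ∎

Functions in $\mathcal H$ are translation invariant and square integrable. Combining (4), Lemma 2 and Proposition 2 proves (7), and also its SGD version.

**Population statistics.** For $L=1$, let $a(w),b(w),c(w)$ be the displacements of the parameters. Here $a$ collects the readout and $\gamma$, while $b$ belongs to $\beta$ and $c$ to $w$. Then

$$F(X)=\mathbb E_w\big[a\,\phi_1(Xw)+b\,\chi_1(Xw)+c^\top\nabla_w\phi_1(Xw)\big].$$

Population inference replaces $\phi_1$ and $\chi_1$ by $g(\bar h)$ and $\mathbb 1[\bar h>0]$. Here $\bar h=\sqrt N\hat w^\top x$ and $\hat w=w/\|w\|$. Put

$$T=\mathbb E_w[a\,\hat w^{\otimes k}+c^\top\nabla_w\hat w^{\otimes k}],\qquad T'=\mathbb E_w[b\,\hat w^{\otimes k}].$$

The degree-$k$ Hermite tensor of the population network is $g_kT+g_k'T'$. That of $F$ is $\Phi\otimes T+\Xi\otimes T'$, where $\Phi$ and $\Xi$ are the Hermite tensors of $\phi_1$ and $\chi_1$ on $\mathbb R^M$.

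Contract the first factor with the degree-$k$ zonal harmonic on $\mathbf 1^\perp$ that has axis $\mathbf d$. On a sphere, for $k\ge2$, the harmonic coefficient of ReLU is nonzero exactly for even $k$. That of the step function is nonzero exactly for odd $k$ (Bach, 2017, App. D).

The contraction is therefore a fixed nonzero multiple of $T$ for even $k$, and of $T'$ for odd $k$. In each case this is the only tensor that appears in $g_kT+g_k'T'$. So the degree-$k$ component of the population network has norm at most $C\,\mathrm{dist}(F,\mathrm{Aff})$. ∎

#### B.5 Proof of Proposition 3

The last row follows from Theorem 1. For the other rows we use Theorem 1 of Srebro et al. (2010). Consider $p$ i.i.d. examples and a class with worst-case Rademacher complexity $\mathfrak R$ and square loss at most $b$. With probability $1-1/N$, every function in the class satisfies

$$\text{risk}\le2\cdot\text{empirical risk}+C\big(\mathfrak R^2\log^3p+b\log N/p\big). \tag{14}$$

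Apply this to the ball $\|F\|\le R$. Discard batches that are irregular or have some $|w^{*\top}x_a|>\log N$. By Lemma 1(1), their contribution is negligible.

Split the training set into disjoint batches by a random permutation. With probability tending to one, (14) holds for at least two thirds of the permutations. Averaging over these gives, uniformly on the ball,

$$\epsilon(F)\le3\hat\ell(F)+(1+R^2)(\log N)^C/P.$$

Now put

$$G(X)=\mathbf d_1^{k/2}\,H_k\Big(\frac{\langle\iota w^*,u(X)\rangle}{\lambda_0\sqrt{\mathbf d_1}}\Big).$$

Since $H_k$ is odd, $\|G\|^2\le CN^k$. By (11), on the training batches $G$ is within $N^{-c}$ of $\mathbb E[f^*(x_1)\mid\mathbf d^\top Xw^*]$. So $\hat\ell(G)\to1-\mathbf d_1^k$ in probability.

With BN, this limit is at most $k/M$. Then (12) gives $\hat\ell(F_t)\le k/M+o(1)$ and $\|F_t\|^2\le CPN^{-\delta}$. This proves the second row.

Without normalization, $\mathbf d_1=1$ and the residuals of $G$ are at most $N^{-c}$. So (12) gives $\hat\ell(F_t)=o(1)$. Interpolating the residuals by Proposition 2 gives an exact fit of squared norm $C(N^k+PN^{-c})$. By (12), this also bounds $\|F_t\|^2$ up to a constant, at all times. This proves the first row. ∎

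#### B.6 Proof of Theorem 2

**Step 1: batches that share one point.** Write $K=K(G,G',R)$, with $G=XX^\top$, $G'=X'X'^\top$ and $R=XX'^\top$. For $h\sim\mathcal N(0,I_M)$, define vectors $p_k,q_k$ by

$$(p_k)_a=\mathbb E\,\phi_1(h)H_k(h_a),\qquad (q_k)_a=\mathbb E\,\chi_1(h)H_k(h_a).$$

They lie in $E=\operatorname{span}(e_1,\mathbf 1)$. Put $\bar p_k=(p_k)_1-(p_k)_2$, define $\bar q_k$ likewise, and put $s=\mathbb E\phi_1^2-\mathbb E\phi_1\phi_2$. Then $s_0=1$ and $s_l=s$ for $l\ge1$.

Take $G=G'=I$ and $R=re_ae_b^\top$ with $0\le r\le1$. We claim that $\Pi\Sigma^l\Pi$ and $\Pi\Theta^l\Pi$ equal $\Pi e_ae_b^\top\Pi$ multiplied by $s_l\rho_l$ and $s_l\theta_l$ respectively. Here $\rho_0=\theta_0=r$, $c_{l,k}=2\rho_l^k+k\theta_l\rho_l^{k-1}$, and

$$s\rho_{l+1}=\sum_{k\ge1}\rho_l^k\bar p_k^2,\qquad s\theta_{l+1}=\sum_{k\ge1}\big(c_{l,k}\bar p_k^2+\rho_l^k\bar q_k^2\big).$$

Indeed, by scale invariance we may take $h,h'$ standard, with only $h_a$ and $h_b'$ correlated, and with correlation $\rho_l$. The last term of (5) becomes $\theta_l\,\mathbb E\,\partial_a\phi(h)\partial_b\phi(h')^\top$. Hermite expansion gives the claim, and Bessel's inequality gives $\rho_{l+1}\le1$.

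The same expansion gives $K(I,I,re_ae_b^\top)-K(I,I,0)=A(r)_{ab}$, where

$$A(r)=\sum_{k\ge1}\big(c_{L-1,k}\,p_kp_k^\top+\rho_{L-1}^k\,q_kq_k^\top\big). \tag{15}$$

This is a power series in $r$ with positive semidefinite coefficients. Its linear coefficient is $\nu\mathbf d\mathbf d^\top$ with $\nu>0$, because $p_1$ and $q_1$ are nonzero multiples of $\mathbf d$.

Put $A=A(1)$ and $A'=A-\nu\mathbf d\mathbf d^\top$. We have $(q_k)_a=g_k'(\mathbf d_a/\|\mathbf d\|)^k$, so $q_3$ and $q_5$ span $E$. Hence $A'$ is positive definite on $E$.

**Step 2: linearization.** At $(I,I,0)$, the centered pre-activations of the two batches are jointly nondegenerate in every layer. So $K$ is smooth near this point. For disjoint batches with a regular union,

$$K=f(G)+f(G')+\nu\,\mathbf d^\top R\,\mathbf d+O(N^{-2/3}),$$

with $f$ affine.

Let $Z$ be the $P\times N$ data matrix. With high probability its rows are regular and $\|Z\|\le C$. The complementary event contributes $o(1)$ to the overlap, by (12) with the zero function and Lemma 1(1).

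Let $\hat K$ be the integral operator of $K$ on functions of training batches. Define $U$ on $\mathbb R^M\otimes\mathbb R^P$ by $U(e_a\otimes v)(B)=\sqrt P\,v_{b_a}$. Direct calculation gives $\|U^*U-I\|_{\rm HS}=O(1)$. So $U$ is within $O(1)$ of an isometry $U_0$ in Hilbert–Schmidt norm. Put

$$H=A'\otimes I+\nu\,\mathbf d\mathbf d^\top\otimes ZZ^\top.$$

Compare $K$ with $f(G)+f(G')$ plus the kernel of $UHU^*/P$. The difference is

- $O(N^{-2/3})$ on disjoint pairs of batches;
- $O(N^{-c})$ on the $O(1/P)$ fraction of pairs that share one point, by Lemma 1(2);
- $O(1)$ on the remaining $O(P^{-2})$ fraction.

Its mean square is $o(1/P)$. Thus $P\hat K$ equals $U_0HU_0^*$, plus an operator of rank at most two, plus an error of Hilbert–Schmidt norm $o(\sqrt N)$.

For a fresh batch $X$, the function $f(G)$ is even in $X$. Also $\|\mathbb E[\psi(X)x_1]\|^2\le\mathbb E\psi^2/N$ for any $\psi$. Hence, in Euclidean norm,

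$$\mathbb E[K(X,X_B)\,x_1]=\frac{\nu\mathbf d_1}{N}X_B^\top\mathbf d+o(1/N).$$

Let $\varphi_\tau(x)=(1-e^{-\tau x})/x$ and $Y(B)=y^{b_1}$. The solution of (6) is $F_{\tau P}=\hat{\mathbb E}[a(B)K(X_B,\cdot)]$ with $a=P\varphi_\tau(P\hat K)Y$.

The label noise has mean zero. By rotation invariance we may average over $w^*$, with $\mathbb Ew^*w^{*\top}=I$. The expected overlap is therefore

$$\frac{\nu\mathbf d_1}{N}\,\mathbb E\operatorname{tr}\big[(\mathbf d\otimes Z)^\top U^*\varphi_\tau(P\hat K)\,U(e_1\otimes Z)\big]+o(1).$$

On $[0,\infty)$, the function $\varphi_\tau$ is a uniform limit of linear combinations of resolvents at nonreal points. For a resolvent, the two perturbations above change this normalized trace by $o(1)$. So we may replace $U^*\varphi_\tau(P\hat K)U$ by $\varphi_\tau(H)$. Diagonalizing $ZZ^\top$ gives

$$m(\tau)=\nu\mathbf d_1\int\lambda\;\mathbf d^\top\varphi_\tau\big(A'+\nu\lambda\,\mathbf d\mathbf d^\top\big)e_1\;d\mu_\alpha(\lambda). \tag{16}$$

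**Step 3: long training.** Work on $E$ and let $\tau\to\infty$. The Sherman–Morrison formula gives (8), with

$$\zeta^{-1}=\nu\,\mathbf d^\top A'^{-1}\mathbf d,\qquad b_M=\mathbf d_1b,\qquad b=\frac{\mathbf d^\top A'^{-1}e_1}{\mathbf d^\top A'^{-1}\mathbf d}.$$

The vector $A'^{-1}(e_1-b\mathbf d)$ is orthogonal to $\mathbf d$, so it is a multiple of $\mathbf 1$. Hence $e_1-b\mathbf d$ is a multiple of $A\mathbf 1$. Comparing first coordinates and coordinate sums gives

$$b_M=1-\frac{e_1^\top A\mathbf 1}{\mathbf 1^\top A\mathbf 1}.$$

**Step 4: large batches.** The formula for $J$ shows that, in $L^2$ as $M\to\infty$,

$$\partial_1\phi_1\to\mathbb 1[h_1>0],\qquad M\,\partial_2\phi_1\to-\mathbb 1[h_1>0](1+h_1h_2).$$

Given $h_2$, the second limit has mean $-(\frac12+h_2/\sqrt{2\pi})$. This is minus the affine Hermite part of the step function. Also $\sqrt k\,(p_k)_a=\mathbb E\,\partial_a\phi_1H_{k-1}(h_a)$. Hence, in $\ell^2$ with weights $k$,

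$$(p_k)_1\to g_k,\qquad \bar p_k\to g_k,\qquad \mathbf 1^\top p_k\to g_k\mathbb 1[k\ge3].$$

The explicit formula for $q_k$ gives the same three limits in $\ell^2$, with $g_k'$ in place of $g_k$.

Since $s\to\sum_{k\ge1}g_k^2$, at $r=1$ each $\rho_l$ tends to $1$ and each $\theta_l$ converges. Let $\theta$ be the limit of $\theta_{L-1}$. By (15), both $e_1^\top A\mathbf 1$ and $\mathbf 1^\top A\mathbf 1$ tend to

$$\sum_{k\ge3}\big[(2+k\theta)g_k^2+g_k'^2\big]>0.$$

So $b_M\to0$. ∎

#### B.7 Proof of Theorem 3

Put $\xi=\sqrt Nx$ and $q(\xi)=f^*(x)$. Then $\mathbb E(v^\top\nabla q)^2\le N^{-\delta}$ for unit $v$. We take the $w_i$ to be unit vectors, and $dw$ denotes the uniform probability measure on the sphere. The *mass* of a network is $\sum_i|a_i|(\gamma_i^2+\beta_i^2)^{1/2}$.

**Step 1: a selector.** For every $r$, there is a polynomial $\psi$ with Hermite components only in degrees at least $r$ such that

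$$\mathbb E\,\psi(h_a)\phi_1(h)=\mathbb 1[a=1],\qquad h\sim\mathcal N(0,I_M).$$

To see this, put $v_a(T)=\mathbb E[\phi_1\mid h_a=T]$. If no such $\psi$ existed, some nontrivial combination of $v_1$ and $v_2$ would be a polynomial. Being bounded, it would be constant.

The pair $(v_1,v_2)$ tends to $(\sqrt{M-1},0)$ at $+\infty$ and to $(0,1/\sqrt{M-1})$ at $-\infty$. This forces

$$v_1(T)+(M-1)v_2(T)=\mathbb E\Big[\sum_a\phi_a\,\Big|\,h_1=T\Big]\equiv\sqrt{M-1}.$$

For large $T$, only $z_1$ is positive, outside an event of probability $e^{-cT^2}$. We always have $z_1\le\sqrt{M-1}$, and the deficit is at least $c/T^2$ with probability at least $c$. This is a contradiction.

**Step 2: memorization with mass $O(\sqrt{P/N})$.** Take $r$ large and $\theta=c_0\sqrt{N/P}$ with $c_0$ small. For $0\le\vartheta\le\theta$, define the Riesz product

$$R_\vartheta(w)=\prod_{j\le P}\big(1+\vartheta\,y^j\psi(w^\top\xi^j)\big).$$

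Choose $c_0',\dots,c_M'$ so that $\sum_ic_i'\,p(i/M)=p'(0)$ for all polynomials $p$ of degree at most $M$. Put

$$F^\circ(X)=\theta^{-1}\sum_ic_i'\int R_{i\theta/M}(w)\,\phi_1(Xw)\,dw.$$

Each factor of $R_\vartheta$ has mean one, since $r>k$. Gaussian polynomials of fixed degree and bounded $L^2$ norm have bounded moments. So each factor has absolute mean at most $1+C_m\theta^m$ for every $m$, and this is at most $1+1/P$ for large $m$. The expected mass of $F^\circ$ is thus $O(1/\theta)$.

Let $\Gamma=\mathbb E[y^2\psi(w^\top\xi)\psi(w'^\top\xi)]$ and $\rho=w^\top w'$. The function $\mathbb E[y^2\mid\xi]$ has degree $2k$. By the Hermite product formula, only terms with at least $r-k$ contractions between $w$ and $w'$ contribute to $\Gamma$. Hence $|\Gamma|\le C|\rho|^{r-k}$.

Fix a batch $B$, and replace the factors with $j\notin B$ by $1$. The mean-square change in $F^\circ(X_B)$ is at most

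$$C\theta^{-2}\iint\big(e^{P\theta^2|\Gamma|}-1\big)\,dw\,dw'\le C\theta^{-2}N\iint|\rho|^{r-k}e^{N\rho^2/4}\,dw\,dw'.$$

The density of $\rho$ is at most $C\sqrt Ne^{-(N-3)\rho^2/2}$. So this is $O(\theta^{-2}N^{1-(r-k)/2})$, which is $O(1/N)$ for large $r$.

The remaining product has degree $M$ in $\vartheta$, and the $c_i'$ extract its linear coefficient. What is left is

$$\sum_ay^{b_a}\int\psi(w^\top\xi^{b_a})\,\phi_1(X_Bw)\,dw.$$

Write $w$ as a normalized Gaussian vector. Up to $O(N^{-1/2})$ in $L^4$, the integral equals $\mathbb E\,\psi(h_a)\phi_1(h)$ with $h\sim\mathcal N(0,X_BX_B^\top)$. This expectation is smooth in the covariance near $I$, and $X_BX_B^\top-I$ is $O(N^{-1/2})$ in $L^4$. By Step 1, $\mathbb E\hat\ell(F^\circ)=O(1/N)$.

Now sample $n$ neurons from the signed measure that defines $F^\circ$, as in Maurey's argument. If its mass is $V$, this raises the expected loss by at most $MV^2/n$. Balancing $|a_i|=\gamma_i$ makes the penalty $2\zeta V$.

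The infimum in (9) is therefore $O_p(1/N+P/(nN)+\omega)=O_p(\omega)$. Every near-minimizer has $\hat\ell=O_p(\omega)$ and mass $O_p(\sqrt{P/N})$.

**Step 3: this mass cannot carry the teacher.** Put

$$Q(X)=\frac1k\sum_{b\ge2}\nabla q(\xi_1)^\top\xi_b.$$

Then $\mathbb EQ^2=(M-1)/k$. Gaussian integration by parts gives $k\,\mathbb E[\bar Fq]=\mathbb E[\nabla\bar F^\top\nabla q]$. With (10), this yields

$$\mathbb E[Ff^*(x_1)]=-\mathbb E[FQ].$$

Consider units $u=g(\gamma z_1(h)+\beta)$ with $h_b=w^\top\xi_b$ and $\gamma^2+\beta^2=1$. They satisfy $|u|\le\sqrt M$. We claim that, with probability tending to one,

$$\sup_u\big|\hat{\mathbb E}[uQ]-\mathbb E[uQ]\big|\le N^{-c}\sqrt{N/P}. \tag{17}$$

First we bound $\mathbb E[uQ\mid\xi_a]$. Its $L^2$ norm is at most $\sqrt M$ times that of $\mathbb E[Q\mid\xi_a,h]$. There are two kinds of terms in $Q$.

- If $b\ne a$, conditioning also on $\xi_1$ turns the term into $h_b\,w^\top\nabla q(\xi_1)$. Its norm is at most $N^{-\delta/2}$.
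- If $b=a$, the term becomes $H_{k-1}(h_1)\,v^\top\xi_a$, where $\mathbb E[\nabla q\mid h_1]=vH_{k-1}(h_1)$. The hypothesis on $q$, applied in the direction of $v$, gives $\|v\|\le N^{-\delta/2}$.

So all first Hoeffding projections of $uQ$ have variance at most $CN^{-\delta}$.

Arcones (1995) proved the following inequality. A U-statistic of order $M$, with kernel bounded by $\mathsf b$ and first-projection variance $\varsigma^2$, deviates from its mean by more than $s$ with probability at most

$$4\exp\Big(-\frac{Ps^2}{C_M(\varsigma^2+\mathsf bs)}\Big).$$

Truncate $Q$ at $(\log N)^k$. By hypercontractivity, all errors from this truncation are smaller than any power of $N$. Take a $P^{-4}$-net of the parameters $(w,\gamma,\beta)$, of size $e^{CN\log N}$. A union bound shows that the deviation on the net is at most

$$(\log N)^C\big(N^{-\delta/2}\sqrt{N/P}+N/P\big).$$

Moving to a point off the net changes $u$ by $O(1/P)$ on regular batches with $\|\Pi h\|>P^{-2}$. The event $\|\Pi h\|\le P^{-2}$ has probability $O(P^{-6})$. By the same inequality, it holds on at most a fraction $CN\log N/P$ of the training batches, simultaneously for all net points. Since $P\ge N^{1+\delta}$, this proves (17).

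Finally, $\hat{\mathbb E}[y^{b_1}Q]$ has mean zero and variance $O(1/P)$. For a near-minimizer,

$$|\mathbb E[FQ]|\le\big(\hat\ell(F)\,\hat{\mathbb E}Q^2\big)^{1/2}+\big|\hat{\mathbb E}[y^{b_1}Q]\big|+\text{mass}\cdot N^{-c}\sqrt{N/P}.$$

All three terms tend to zero in probability. Also $\epsilon(F)\ge1-2\,\mathbb E[Ff^*(x_1)]$.

**Population statistics.** Let $k=2$ and $\beta_i=0$, and absorb the sign of $\gamma_i$ into $w_i$. The overlap of a unit with $f^*$ is $\mathbb E[H_2(w^\top\xi)q]$ times a constant. The constant is $g_2$ with population statistics. With batch statistics it is

$$\mathbb E\,\phi_1(h)H_2(h_1)=\frac{\mathbf d_1}{2\sqrt2}\operatorname{Cov}(|z_1|,z_1^2)>0.$$

The two overlaps of the network are therefore proportional, and both tend to zero. ∎

#### B.8 Proof of Proposition 4

Here $\mathbb E(v^\top\nabla f^*)^2=2$ and $\omega=N^{-1/2}$, so Theorem 3 applies.

The quadratic form $q$ is traceless. For $v\sim\mathcal N(0,I_N)$, this gives

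$$f^*(x)/\|x\|=\sqrt{2\pi N}\;\mathbb E_v\big[q(v)\,g(v^\top\xi)\big].$$

The right side is a mixture of PN units with mass $O(N)$, and its mean-square error is $O(1/N)$. Sampling $n$ units shows that the infimum of the PN objective is

$$O_p(1/N+N^2/n+\zeta N)=O_p(1/N).$$

So every near-minimizer has training loss $O_p(1/N)$ and mass $O_p(\sqrt P/N)$.

Inputs with $\|x\|>2$ contribute negligibly. On the remaining inputs, networks of mass at most $V$ have $\mathfrak R\le CV\sqrt{N/P}$, by contraction, and loss at most $CN(1+V^2)$. Eqn. (14) then bounds the test error by $O_p(\log^3N/N)$. ∎
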